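# A Short Proof that Geometric Rewards Are the Most Equitable under Honest Behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proof-of-stake (PoS) cryptocurrency, each block reward raises its recipient's chance of winning the next one. Fanti, Kogan, Oh, Ruan, Viswanath and Wang proved that geometric rewards minimize the variance of every party's final share. Their setting is a closed system of honest parties that dispenses a fixed total reward over a fixed number of blocks. Their proof solves a second-moment recursion, passes to a concave program, and analyzes its KKT conditions. We prove the same theorem, including uniqueness, by sampling two tokens and applying the arithmetic–geometric mean inequality. The proof uses no calculus and expands no moments. In the same model, it also covers rewards that depend on earlier elections, provided their total stays fixed.

## 1 Introduction

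A PoS blockchain awards each block by a lottery in which tokens serve as tickets. The prize is more tokens, so early luck compounds, and a party's share of the currency can drift far from where it began.

Fanti et al. [2] measure this drift by the variance of the final share, and call a reward schedule more *equitable* when that variance is smaller. The schedule matters a great deal. In their running example, 1,000 blocks dispense 1,000 times the initial supply. Equal rewards give about 50% of the largest possible variance. *Geometric* rewards, which grow the supply by the same factor at every block, give less than 5%. The main theorem of [2] says that no schedule with the same length and total does better, when all parties are honest and no stake is traded or withdrawn.

This paper makes two contributions, both in that model:

1. We give a short, self-contained proof of the theorem. Let $a_n$ be the fraction of the supply that is newly minted at block $n$. Two random tokens are both new with probability $a_n^2$, and this shows that the quantity to maximize is $\prod(1-a_n)\prod(1+a_n)$. The total reward fixes the first product. One line then shows that the second is largest when the $a_n$ are equal.

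2. We use the same argument to recover the composition theorem of [2]. We also show that a designer with a fixed total reward gains nothing by adapting rewards to the outcomes of earlier elections.

Section 2 describes the model and gives the two-token argument. Section 3 completes the proof and states the two extensions. Section 4 compares the proof with the original.

### 1.1 Related work

The closest work is [2]. Theorems 1 and 2 below are theirs, and our Lemma 1 is their Lemma 1 in other variables. We prove all three from scratch. The stake process is the time-dependent Pólya urn of Pemantle [5], to whom [2] also refers for the variance formula.

Later work has taken two main directions. The first concerns long-run behavior: Roşu and Saleh [6] study the limiting shares, and Tang [7] shows how their stability depends on the size of the investor. The second modifies the mechanism: Wang et al. [8] perturb the geometric reward, and Naderi et al. [4] pay part of each reward to non-proposers. We know of no earlier proof of Theorem 1 other than the one in [2].

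Both of our tools are classical. Sampling two individuals and looking back one generation is the usual way to derive the loss of heterozygosity in the Wright–Fisher model [1, Ch. 1]. Adding two instances of the arithmetic–geometric mean inequality is the usual way to show that the geometric mean is superadditive [3, Ch. II]. Our contribution is to observe that, in the variables $a_n$, these two arguments prove the whole theorem.

## 2 Models and Notation

We use the model of [2], indexed so that time $n$ refers to the state just after the $n$th reward.

### 2.1 A simple PoS model

There are $m$ parties $A_1,\dots,A_m$ and $T$ blocks, and $[T]=\{1,\dots,T\}$. A *reward function* with total $R$ is a map $r:[T]\to[0,\infty)$ with $\sum_n r(n)=R$. The total stake is
$$S(0)=1,\qquad S(n)=S(n-1)+r(n).$$
Party $A$ holds the fraction $v_A(n)$ of this stake, and the initial fractions are given. We write $v_{A,r}(n)$ when the reward function needs to be shown. The fractions at time $n$ form a probability distribution $v(n)$ on the parties.

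Given the history $H_{n-1}=(W(1),\dots,W(n-1))$, the proposer $W(n)$ of block $n$ is drawn from $v(n-1)$ and receives $r(n)$. Stakes change in no other way: the parties are honest and the system is closed.

Since stakes are real numbers, we regard the *tokens* at time $n$ as the points of $[0,S(n))$. The interval $[0,1)$ is divided among the parties according to $v(0)$, and $[S(n-1),S(n))$ belongs to $W(n)$. At time $n$, the tokens in this last interval are *new* and the others are *old*. The fraction of new tokens is
$$a_n:=\frac{r(n)}{S(n)}\in[0,1),\qquad\text{so that}\qquad 1-a_n=\frac{S(n-1)}{S(n)}. \tag{1}$$

### 2.2 Block reward choices

The *geometric* reward function is
$$r_g(n):=(1+R)^{n/T}-(1+R)^{(n-1)/T}.$$
It gives $S(n)=(1+R)^{n/T}$. By (1), it is the one reward function with total $R$ for which $a_1=\dots=a_T$.

### 2.3 Equitability

**Definition 1** ([2]). Let $r_1$ and $r_2$ be reward functions on $[T]$ with the same total. Then $r_1$ is *more equitable* than $r_2$ for party $A$ if, from the same initial stakes, $\operatorname{Var}(v_{A,r_1}(T))\le\operatorname{Var}(v_{A,r_2}(T))$.

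Fix a party $A$ and put
$$D_n:=v_A(n)\big(1-v_A(n)\big).$$
Given the stakes at time $n$, this is the probability that $A$ owns the first, but not the second, of two independent uniform tokens.

**Lemma 1.** *For every reward function,*
$$\operatorname{Var}(v_A(T))=D_0\Big(1-\prod_{n=1}^T(1-a_n^2)\Big).$$

*Proof.* Condition on $H_{n-1}$, and pick a uniform token at time $n$, independently of the elections. If it is old, its owner is a draw from $v(n-1)$ that is independent of $W(n)$. If it is new, its owner is $W(n)$, which is also a draw from $v(n-1)$. Hence
$$\mathbb E[v_A(n)\mid H_{n-1}]=v_A(n-1). \tag{2}$$

Now pick two such tokens independently. With probability $a_n^2$ both are new, and then they have the same owner. In each of the other three cases, their owners are independent draws from $v(n-1)$. The probability that $A$ owns the first but not the second is therefore
$$\mathbb E[D_n\mid H_{n-1}]=(1-a_n^2)\,D_{n-1}. \tag{3}$$

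By (2), $v_A(T)$ has mean $v_A(0)$, so $\operatorname{Var}(v_A(T))=D_0-\mathbb E[D_T]$. By (3), $\mathbb E[D_T]=D_0\prod_n(1-a_n^2)$. ∎

## 3 Equitability under Honest Behavior

We now prove the main theorem of [2], together with the optimal value and the case of equality.

**Theorem 1** (Fanti et al.). *In the model of Section 2.1, let $R>0$, let $T$ be a positive integer, and put $q=(1+R)^{-1/T}$. For every reward function $r$ on $[T]$ with total $R$, and every party $A$,*
$$\operatorname{Var}(v_{A,r}(T))\;\ge\;\operatorname{Var}(v_{A,r_g}(T))\;=\;v_A(0)\big(1-v_A(0)\big)\big(1-q^T(2-q)^T\big).$$
*Thus $r_g$ is the most equitable for all parties at once. If $0<v_A(0)<1$, equality holds only for $r=r_g$.*

Informally, minting a small fraction $a$ of the supply makes progress of order $a$ toward the target, at a cost of order $a^2$ in variance. The cheapest plan is therefore to mint the same fraction at every block.

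### 3.1 Proof of Theorem 1

We use the arithmetic–geometric mean inequality [3, Ch. II]: positive numbers $x_1,\dots,x_T$ satisfy $(\prod_n x_n)^{1/T}\le\frac1T\sum_n x_n$, with equality exactly when they are all equal. It gives
$$\Big(\prod_{n=1}^T(1-a_n)\Big)^{1/T}+\Big(\prod_{n=1}^T(1+a_n)\Big)^{1/T}\;\le\;\frac1T\sum_{n=1}^T(1-a_n)+\frac1T\sum_{n=1}^T(1+a_n)\;=\;2. \tag{4}$$
By (1), the first term telescopes to $q$, so the second is at most $2-q$. Hence
$$\prod_{n=1}^T(1-a_n^2)\;\le\;q^T(2-q)^T, \tag{5}$$
with equality exactly when the $a_n$ are all equal, that is, when $r=r_g$. Substituting (5) into Lemma 1 proves the theorem. ∎

### 3.2 Composition

A designer may also prescribe the supply at intermediate times. The argument then applies to each period separately.

**Theorem 2** (Fanti et al.). *In the model of Section 2.1, fix integer checkpoints $0=T_0<T_1<\dots<T_k=T$ and supplies $1=s_0\le s_1\le\dots\le s_k$. Among reward functions with $S(T_i)=s_i$ for all $i$, the one given by*
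$$S(n)=s_{i-1}\Big(\frac{s_i}{s_{i-1}}\Big)^{\frac{n-T_{i-1}}{T_i-T_{i-1}}},\qquad T_{i-1}\le n\le T_i,$$
*minimizes $\operatorname{Var}(v_A(T_j))$ for every party $A$ and every $j\in[k]$.* (Proof in Appendix A.)

### 3.3 Adaptive rewards

So far, the rewards have been fixed in advance. One might hope to do better by reacting to the elections, for example by paying less after one party has had a lucky streak. Call a reward rule *adaptive with total $R$* if each $r(n)\ge0$ is a function of $H_{n-1}$, and $\sum_{n=1}^T r(n)=R$ along every history.

**Theorem 3.** *With the model otherwise unchanged, the inequality of Theorem 1 holds for every adaptive rule with total $R$. If $0<v_A(0)<1$, equality holds only when $r=r_g$ with probability one.* (Proof in Appendix B.)

## 4 Discussion

Both our proof and the original pass through the same variance formula. In the variables $\theta_n=\log(S(n)/S(n-1))$ of [2], our factor $1-a_n^2$ is $2e^{-\theta_n}-e^{-2\theta_n}$. The proofs differ in how they obtain this factor and how they optimize the product.

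| Step | Proof in [2] | This paper |
|---|---|---|
| Variance | Expand the conditional second moment and decouple it from the first | Two tokens are both new with probability $a_n^2$ |
| Optimization | Take logarithms, use strict concavity of $\log(2e^\theta-1)$, and write KKT conditions with $T+1$ multipliers | Inequality (4) |
| Zero rewards and uniqueness | Exclude boundary solutions by a perturbation | The case of equality in (4) |

The original can be shortened by applying Jensen's inequality directly in place of the KKT analysis. That version still needs the moment expansion, the logarithmic change of variables, and a verification of strict concavity. Ours avoids the first by sampling. It avoids the other two because $1-a_n^2$ splits into two factors that sum to $2$, one of which telescopes.

## 5 Conclusion

In a closed system of honest parties with a fixed horizon and total reward, the optimality of geometric rewards follows from sampling two tokens and from inequality (4). The sampling step relies on each proposer being drawn in proportion to current stake and receiving its reward at once. It therefore says nothing about the strategic behavior that [2] also studies.

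## Appendix

### A Proof of Theorem 2

Put $L_i=T_i-T_{i-1}$ and $q_i=(s_{i-1}/s_i)^{1/L_i}$. Applied to the $L_i$ blocks of the $i$th period, the argument of Section 3.1 gives
$$0<\prod_{n=T_{i-1}+1}^{T_i}(1-a_n^2)\le q_i^{L_i}(2-q_i)^{L_i}.$$
The stated schedule has constant $a_n$ within each period, so it attains all these bounds together. Multiply over $i\le j$ and apply Lemma 1 with horizon $T_j$. ∎

### B Proof of Theorem 3

Given $H_{n-1}$, both $S(n-1)$ and $S(n)$ are constants, so the proofs of (2) and (3) apply unchanged. In particular, $\operatorname{Var}(v_A(T))=D_0-\mathbb E[D_T]$.

Let $P_n=\prod_{j\le n}(1-a_j^2)>0$, with $P_0=1$. Since $P_n$ is a function of $H_{n-1}$, equation (3) gives
$$\mathbb E[D_n/P_n\mid H_{n-1}]=D_{n-1}/P_{n-1},$$
and so $\mathbb E[D_T/P_T]=D_0$. The rewards total $R$ along every history, so (5) holds along every history. Therefore
$$\mathbb E[D_T]=\mathbb E\Big[P_T\cdot\frac{D_T}{P_T}\Big]\le q^T(2-q)^T\,D_0,$$
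which is the required bound.

If $0<v_A(0)<1$, then $D_T>0$ always, because no party loses tokens. Equality then forces equality in (5) with probability one, that is, $r=r_g$ with probability one. ∎
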